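# Sharp Limits for Conditioning on a Single Fiber

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a prior on an exact observation $h(x)=y$ involves the Jacobian of $h$, whereas restricting the prior density to the fiber $h^{-1}(\{y\})$ involves only the fiber. Da Costa, Pförtner and Cockayne showed that these operations, and their modes, can differ greatly. We determine how much better any Borel measurable operation on the fiber can do. The prior is any absolutely continuous probability measure on a connected open subset of $\mathbb R^d$, and observations have $n<d$ components. Over smooth submersions whose Jacobian varies by a factor of at most $\kappa$, the least worst-case expected total variation error is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and restriction attains it. On bounded domains the same holds for rational maps, and for polynomial maps when $n\ge2$. For polynomial maps of arbitrary degree with a nonempty connected set of regular points and no Jacobian bound, we find a dichotomy. An explicit operation is exact when $n=1$, while every operation has worst-case error $1$ when $n\ge2$. For uniformly continuous prior densities and under the Jacobian bound, restricted modes are also optimal, with worst-case error $\log\kappa$ in the Onsager–Machlup functional.

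## 1. Introduction

Let $\mu$ be a prior with Lebesgue density $\rho$, and let $h$ be a submersion into $\mathbb R^n$ with fibers $F^h_y=h^{-1}(\{y\})$. There are two natural probability measures on a fiber, the *disintegration* and the normalised Riemannian *restriction*:

$$
\mu^h(\,\cdot\mid y)\propto\frac{\rho}{J_h}\,\mathcal H^{d-n}\big|_{F^h_y},\qquad\qquad R^\circ(\,\cdot\mid F^h_y)\propto\rho\,\mathcal H^{d-n}\big|_{F^h_y}.\tag{1.1}
$$

Here $J_h=\det(\mathrm Dh\,\mathrm Dh^\top)^{1/2}$, and $\mathcal H^{d-n}$ is Hausdorff measure. Da Costa, Pförtner and Cockayne [2025] compare the two. The first obeys the law of total probability. The second needs only the constraint set, which is useful in applications that they discuss:

- **Function-space priors** are confined to the functions that a neural network can represent [Cinquin et al., 2024].
- **Probabilistic ODE solvers** impose that a residual vanishes, and its other level sets may have no meaning [Tronarp et al., 2019].

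They propose choosing between the two according to whether total probability matters. We ask whether a better notion of restriction could remove the need to choose, or at least narrow the gap.

Two maps can share a fiber and give different measures in (1.1), as do $x_2$ and $x_2(1+x_1^2)$ at the value $0$. This is the Borel–Kolmogorov paradox, and it does not answer the question. A disintegration is determined only for almost every $y$, so an error on one fiber costs nothing. Indeed, we will construct an operation on fibers that is exact for all scalar polynomial submersions, including these two.

Throughout, $1\le n<d$, the set $\mathbb X\subset\mathbb R^d$ is open and connected, and $\mu$ is a probability measure on $\mathbb X$ with a Borel density $\rho$, extended by zero to $\mathbb R^d$. A *fiber rule* $R$ assigns to each nonempty closed $F\subset\mathbb X$ a probability measure $R(\cdot\mid F)$ on $F$. It must be Borel measurable (Definition 2.1). It may depend on $\mu$, and need not be continuous, local or invariant. Its *defect* at $h$ is

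$$
\Delta(R,h)=\int\big\|R(\,\cdot\mid F^h_y)-\mu^h(\,\cdot\mid y)\big\|\;h_\star\mu(\mathrm dy),
$$

where $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For $\kappa>1$, let $\mathcal S_\kappa$ be the class of smooth $h\colon\mathbb X\to\mathbb R^n$ with $0<J_h(x)\le\kappa J_h(\tilde x)$ for all $x,\tilde x\in\mathbb X$.

**Theorem 1.1 (Optimality of Restriction).** *Let $\mathcal C$ be one of the following classes:*

- (a) *all of $\mathcal S_\kappa$;*
- (b) *the rational maps in $\mathcal S_\kappa$, if $\mathbb X$ is bounded;*
- (c) *the polynomial maps in $\mathcal S_\kappa$, if $\mathbb X$ is bounded and $n\ge2$.*

*Then every fiber rule $R$ satisfies*

$$
\sup_{h\in\mathcal C}\Delta(R,h)\;\ge\;\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\;=\;\sup_{h\in\mathcal C}\Delta(R^\circ,h).
$$

The condition $n\ge2$ in (c) is necessary. Let $\mathcal P$ be the class of polynomial maps $h\colon\mathbb X\to\mathbb R^n$, of any degree, whose regular set $\{x\in\mathbb X:J_h(x)>0\}$ is nonempty and connected. Here $\mathbb X$ may be unbounded.

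**Theorem 1.2 (Polynomial Dichotomy).** *If $n=1$, there is an explicit fiber rule $R^{\rm alg}$ with $\Delta(R^{\rm alg},h)=0$ for all $h\in\mathcal P$. If $n\ge2$, every fiber rule has $\sup_{h\in\mathcal P}\Delta(R,h)=1$.*

For continuous $\rho$ and the Euclidean metric, the weak modes of $\mu^h(\cdot\mid y)$ are the minimisers on $F^h_y$ of the Onsager–Machlup functional

$$
I_h=\log J_h-\log\rho ,
$$

while *restricted modes* maximise $\rho$ on $F^h_y$ [Da Costa et al., 2025, Theorem 1.2 and Section 3.1]. For $h\in\mathcal S_\kappa$, a restricted mode therefore minimises $I_h$ up to $\log\kappa$. This guarantee cannot be improved by any *point rule*, meaning a Borel choice of a point $\hat x(F)\in F$.

**Theorem 1.3 (Optimality of Restricted Modes).** *Let $\rho$ be uniformly continuous on $\mathbb R^d$, and let $\mathcal C$ be as in Theorem 1.1. For every point rule $\hat x$ and $\delta\in(0,1)$ there is $h\in\mathcal C$ such that*

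$$
I_h\big(\hat x(F^h_y)\big)\ge\inf_{F^h_y}I_h+\log\kappa-\delta
$$

*for all $y$ in a set of $h_\star\mu$-probability at least $1-\delta$.*

### 1.1. Related Work

**Disintegration and restriction.** The first formula in (1.1) follows from the coarea formula [Diaconis et al., 2013]. Da Costa et al. [2025] prove it on manifolds and note in their Remark 2.8 that it depends on more than the fiber. They also identify the conditional modes of Chen et al. [2024] as restricted modes. Bungert and Wacker [2022] advocate $R^\circ$ as the canonical way to condition on a submanifold, and Trésor and Lukashchuk [2025] recover it from maximum entropy. Saad [2026] argues for disintegration in probabilistic programming. We know of no earlier optimality theorem for restriction among all measurable rules.

**The Borel–Kolmogorov paradox.** Proschan and Presnell [1998] give elementary examples of the ambiguity on a single fiber. Arguments against partition-independent conditioning that use a continuum of partitions appear in Kadane et al. [1986] and Easwaran [2008], so that qualitative conclusion has precedents. Our contribution is the exact size of the unavoidable error and its dependence on the class of observations.

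**Methods.** The upper bound in Theorem 1.1 is elementary and essentially known. It is the sharp comparison of total variation with Hilbert's projective metric [Cohen and Fausti, 2023]; see Binette [2019] for other divergences. Our lower bounds use the standard device of a least favourable random instance. The almost translation-invariant noise in them follows the idea behind the Hunt–Stein theorem. The exact rule rests on the Bertini–Krull irreducibility theorem.

### 1.2. Contributions

- We construct random observation maps for which one fiber reveals almost nothing about where the Jacobian is small. This gives sharp lower bounds for measures and for modes.
- We carry this construction over to rational maps and, when $n\ge2$, to polynomial maps.
- We recover the disintegration of a scalar polynomial in $\mathcal P$ from almost any one of its fibers.

### 1.3. Structure of the Paper

Section 2 constructs the random maps and proves Theorem 1.1 and the lower bound in Theorem 1.2. Section 3 gives the exact rule. Section 4 treats modes, and Section 5 discusses the scope of the results. Appendix A settles measurability.

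## 2. Lower Bounds for Fiber Rules

Let $\mathcal F$ be the set of closed subsets of $\mathbb X$. Its usual Borel $\sigma$-algebra is generated by the sets $\{F:F\cap K\ne\emptyset\}$ with $K\subset\mathbb X$ compact.

**Definition 2.1 (Fiber Rule).** A *fiber rule* is a Markov kernel $R$ from $\mathcal F\setminus\{\emptyset\}$ to $\mathbb X$ with $R(F\mid F)=1$ for every $F$. We put $R(\cdot\mid\emptyset)=0$ and

$$
R_h=\int R(\,\cdot\mid F^h_y)\,h_\star\mu(\mathrm dy).
$$

By Lemma A.1, $R^\circ$ extends to a fiber rule. The law of total probability reads $R_h=\mu$, and

$$
\Delta(R,h)\ge\|R_h-\mu\|.\tag{2.1}
$$

We will bound the right-hand side from below, so our bounds also measure the failure of that law.

### 2.1. Building Blocks

Write $x=(x',x'')\in\mathbb R^{d-n}\times\mathbb R^n$, and let $\nu$ be the law of $x''$ under $\mu$. Functions on $\mathbb T=\mathbb R/\mathbb Z$ are identified with periodic functions on $\mathbb R$. A set of smooth functions is *bounded* if it is bounded in each $C^k$ norm.

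The first lemma supplies noise that hides any shift from a bounded set. The other two are versions of Fejér's lemma and of the continuity of image measures in variation [Davydov et al., 1998].

**Lemma 2.2 (Masking).** *Let $B$ be a bounded set of smooth real functions on a torus, and let $\eta>0$. There is a random smooth function $W$, with values in a bounded set, such that for each $b\in B$ the laws of $W+b$ and $W$ are within $\eta$ in total variation.*

*Proof.* Let $(e_j)_{j\ge1}$ be the real trigonometric basis, ordered by frequency. The numbers $c_j=\sup_{b\in B}|\langle b,e_j\rangle|$ decay faster than any power of $j$. Put $W=\eta^{-1}\sum_jj^2c_jU_je_j$, with $U_j$ independent and uniform on $[-1,1]$. Then $W$ takes values in a bounded set. Adding $b$ changes the law of the $j$th coefficient by at most $\eta/(2j^2)$, and these errors sum to less than $\eta$. ∎

**Lemma 2.3 (Averaging).** *For bounded Borel $v\colon\mathbb T\to\mathbb R$ with mean $\bar v$, put*

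$$
\zeta(v,\omega)=\sup_\tau\int\Big|\int\big(v(\omega x_1+\tau(x''))-\bar v\big)\rho(x',x'')\,\mathrm dx'\Big|\,\mathrm dx'',
$$

*where $\tau$ ranges over Borel functions $\mathbb R^n\to\mathbb T$. Then $\zeta(v,\omega)\to0$ as $\omega\to\infty$.*

*Proof.* The function $v-\bar v$ has a bounded primitive. For $\rho\in C^1_c$, integration by parts in $x_1$ gives $\zeta=O(1/\omega)$. The general case follows because $\zeta$ is Lipschitz in $\rho\in L^1$, uniformly in $\omega$. ∎

**Lemma 2.4 (Stability).** *Let $K\subset\mathbb R^d$ be a closed cube and $\eta>0$. If $S\colon\mathbb X\cup K\to\mathbb R^d$ is Borel and sufficiently close to the identity in $C^1(K)$, then $\|S_\star\mu-\mu\|\le\mu(\mathbb X\setminus K)+\eta$.*

*Proof.* Such an $S$ is injective on $K$, with $\det\mathrm DS>0$. For Borel $A$, change of variables gives $\mu(A)\ge\int_{K\cap S^{-1}(A)}(\rho\circ S)\det\mathrm DS$. Hence

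$$
\mu(S^{-1}(A))-\mu(A)\le\mu(\mathbb X\setminus K)+\int_K\big|\rho-(\rho\circ S)\det\mathrm DS\big|.
$$

The integral tends to zero as $S\to\mathrm{id}$ in $C^1(K)$. This is clear for $\rho\in C_c$, and extends to $L^1$ because $\rho\mapsto(\rho\circ S)\det\mathrm DS$ is a contraction into $L^1(K)$. Taking complements bounds the opposite difference. ∎

### 2.2. Construction of Blind Observations

Fix a smooth *profile* $w\colon\mathbb T\to(0,\infty)$ with mean $1$, and a frequency $\omega>0$. We will construct a random map whose Jacobian is close to $1/w$, evaluated at a phase that cannot be inferred from one fiber.

Let $\theta$ be uniform on $\mathbb T$. Call a random element $Z$ *$\eta$-independent of $\theta$* if the law of $(\theta,Z)$ is within $\eta$, in total variation, of a product law with uniform first factor. This property survives applying a measurable map to $Z$, and adjoining a variable independent of $(\theta,Z)$.

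Given $\varepsilon>0$ and a map $H$ into $\mathbb R^n$, write

$$
T_H(x)=(x',H(x)),\qquad\alpha(x)=\omega x_1+x_d/\varepsilon+\theta\in\mathbb T,\qquad\psi=\alpha\circ T_H .
$$

**Definition 2.5 (Blind Observation).** Let $U\subset\mathbb X$. A random smooth map $H\colon\mathbb X\to\mathbb R^n$, defined jointly with $\theta$, is *$\eta$-blind on $U$* if the following hold for some deterministic $\varepsilon>0$.

- (i) Almost surely, for all $x\in U$, we have $|H(x)-x''|\le\eta$, and $\mathrm DH(x)$ is within $\eta$ of the block matrix $\big[\,0\;\big|\;\operatorname{diag}(1,\dots,1,1/w(\psi(x)))\,\big]$.
- (ii) Almost surely, $\big|\mu(T_H^{-1}(A))-\int_Aw(\alpha(x))\rho(x)\,\mathrm dx\big|\le\eta$ for all Borel $A\subset\mathbb R^d$.
- (iii) For each $y$ outside a set of $\nu$-measure at most $\eta$, the fiber $F^H_y$ is $\eta$-independent of $\theta$.

**Proposition 2.6 (Existence of Blind Observations).** *For all $w$, $\omega$ and $\eta>0$:*

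- (a) *there is an $\eta$-blind map on $\mathbb X$;*
- (b) *if $\mathbb X$ is bounded, it can be taken rational;*
- (c) *if $n\ge2$ and $U\subset\mathbb X$ is bounded, there is an $\eta$-blind map on $U$ that lies in $\mathcal P$ almost surely.*

Approximation alone cannot give (b) and (c), because a rule may read information from arbitrarily small features of a fiber. Section 3 shows that this actually happens for scalar polynomials.

*Proof.* It suffices to obtain each property with $4\eta$ in place of $\eta$. Write $u=x_1$ and $z=x_d$.

*Step 1: a smooth map.* Let $\Phi$ be a periodic primitive of $w-1$. Apply Lemma 2.2 to the set of translates of $\Phi$ to obtain a random periodic function $\Xi$, independent of $\theta$. For $\varepsilon>0$ put

$$
f(u,s)=s+\varepsilon\big[\Phi(\omega u+s/\varepsilon+\theta)+\Xi(\omega u)\big].
$$

By the choice of $\Xi$, conditioning on $\theta$ shows that

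$$
\text{for each }s,\text{ the function }f(\cdot,s)\text{ is }\eta\text{-independent of }\theta.\tag{2.2}
$$

We have $\partial_sf=w(\omega u+s/\varepsilon+\theta)\ge\min w>0$. Thus $f(u,\cdot)$ is a diffeomorphism of $\mathbb R$, and its inverse $g(u,\cdot)$ is jointly smooth. Define on $\mathbb R^d$

$$
H^0(x)=\big(x_{d-n+1},\dots,x_{d-1},\,g(u,z)\big),
$$

which is just $g(u,z)$ when $n=1$. The equation $g(u,z)=y_n$ is equivalent to $z=f(u,y_n)$, so (2.2) gives (iii).

The bounds on $\Xi$ do not depend on $\varepsilon$. Hence, with deterministic constants,

$$
g-z=O(\varepsilon),\qquad\partial_ug=O(\varepsilon),\qquad\partial_zg=1/w(\psi).
$$

This gives (i) on all of $\mathbb R^d$ for small $\varepsilon$.

The measure $(T_{H^0})_\star\mu$ has density $w(\alpha(x))\,\rho(x_1,\dots,x_{d-1},f(x_1,x_d))$. Its $L^1$ distance from $w(\alpha)\rho$ tends to zero with $\varepsilon$, uniformly in $(\theta,\Xi)$. This is clear for $\rho\in C_c$, and both expressions are uniformly bounded linear operators of $\rho\in L^1$. So (ii) holds for small $\varepsilon$, which proves (a).

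Fix this $\varepsilon$. Every derivative of $f$ and $g$ of positive order now has a deterministic bound on $\mathbb R^2$.

*Step 2: room for perturbation.* Choose $K=[-L,L]^d$ containing $U$, with $\mu(\mathbb X\setminus K)\le\eta$. In case (b), take $U=\mathbb X$.

There is a deterministic $\gamma>0$ such that any smooth $H$ with $\|H-H^0\|_{C^1(K)}\le\gamma$ satisfies (i) on $U$, and (ii), with error $3\eta$. For (i), note that $\psi$ changes by at most $\gamma/\varepsilon$. For (ii), the derivative bounds show that $S=T_{H^0}^{-1}\circ T_H$ is within $O(\gamma)$ of the identity in $C^1(K)$. Lemma 2.4 then gives

$$
\|(T_H)_\star\mu-(T_{H^0})_\star\mu\|=\|S_\star\mu-\mu\|\le2\eta .
$$

It remains to approximate $H^0$ within $\gamma$ while keeping (iii).

*Step 3: hiding the phase in an equation of the fiber.* Since $g(u,f(u,s))=s$,

$$
g(u,z)-s=(z-f(u,s))\,e^{b_s(u,z)},\qquad b_s(u,z)=\log\int_0^1\partial_zg\big(u,(1-t)f(u,s)+tz\big)\,\mathrm dt .
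$$

As $s$, $\theta$ and $\Xi$ vary, the $b_s$ form a bounded set of smooth functions. Multiply them by a fixed cutoff equal to $1$ on $\Sigma=[-L,L]^2$, and apply Lemma 2.2 on a large torus. This gives a random function $W$ on $\Sigma$, independent of $(\theta,\Xi)$. On $\Sigma$ put

$$
r_s=e^W(g-s)=(z-f(u,s))\,e^{W+b_s}.
$$

Conditionally on $(\theta,\Xi)$, the function $b_s$ is fixed. So the law of $(\theta,f(\cdot,s),W+b_s)$ is within $\eta$ of the law of $(\theta,f(\cdot,s),W)$. By (2.2), each $r_s$ is $2\eta$-independent of $\theta$.

*Step 4: a rational map.* The function $r_s$ is affine in $s$, and a linear approximation operator preserves this structure. Let $\Pi_k$ be the polynomials of degree at most $k$ in each of $u,z$, with the $C^1(\Sigma)$ norm. Let $B_k\colon C(\Sigma)\to\Pi_k$ be the Bernstein operator. It is linear and converges strongly to the identity on $C^1(\Sigma)$ [Kingsley, 1951], hence uniformly on compact subsets. Put

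$$
G_0=B_k(e^Wg),\qquad V_0=B_k(e^W).
$$

The functions $e^Wg$ and $e^W$ range over relatively compact subsets of $C^1(\Sigma)$, and $e^W$ has a deterministic positive lower bound. We can therefore fix $k\ge1$ and $\sigma>0$ with the following property. Whenever $G,V\in\Pi_k$ are within $\sigma$ of $G_0,V_0$, we have $V>0$ on $\Sigma$ and $\|G/V-g\|_{C^1(\Sigma)}\le\gamma/2$.

For use in Step 5, we reduce to finitely many denominators. Let $N$ be uniform on the $\sigma$-ball of $\Pi_k$, independent of everything so far, and put $G=G_0+N$. Choose $\sigma'\in(0,\sigma]$ so that shifts of norm at most $L\sigma'$ change the law of $N$ by at most $\eta$. Choose a deterministic $\sigma'$-net $V_1,\dots,V_m$ inside the bounded range of $V_0$. Let $\iota$ be the first index with $\|V_0-V_\iota\|\le\sigma'$. Then

$$
G-sV_\iota=B_kr_s+N+s(V_0-V_\iota).
$$

Conditionally on $(\theta,\Xi,W)$, the last term is a fixed shift of $N$. For $|s|\le L$, dropping it changes the joint law with $\theta$ by at most $\eta$. By Step 3,

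$$
\text{for }|s|\le L,\text{ the polynomial }G-sV_\iota\text{ is }3\eta\text{-independent of }\theta.\tag{2.3}
$$

On $K$, let $H^1$ be $H^0$ with its last component replaced by $G/V_\iota$. It is within $\gamma/2$ of $H^0$ in $C^1(K)$. For fixed $y$, its fiber is determined by $G-y_nV_\iota$. When $\mathbb X\subset K$, we have $|y_n|\le L$ for $\nu$-almost every $y$, and (b) follows.

*Step 5: a polynomial map.* Let $n\ge2$, so that $x_{d-1}$ is an observed coordinate distinct from $u$ and $z$. We use it to clear the denominator without revealing $\iota$.

Since $\nu$ is absolutely continuous, we can choose $M$ so that, outside a set of $\nu$-measure at most $2\eta$,

$$
|y_n|\le L,\qquad y_{n-1}\ne0,\qquad|y_n|\le\eta M|y_{n-1}|.\tag{2.4}
$$

Let $t$ be uniform on $[-M,M]^m$, independent of everything so far.

Every positive smooth function on $\Sigma$ is a $C^1$ limit of polynomials of the form $q^2+c$ with $c>0$. So there are deterministic polynomials $Q_1,\dots,Q_m$ in $(u,z)$, positive on all of $\mathbb R^2$, for which the functions

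$$
\xi_j=1/Q_j-V_j
$$

are as small as we wish in $C^1(\Sigma)$. There is then another such polynomial $Q_0$ for which $P=Q_0Q_1\cdots Q_m$ is as close as we wish to $1$ in $C^1(\Sigma)$. Define

$$
H=\Big(x_{d-n+1},\dots,x_{d-2},\;\;x_{d-1}P,\;\;Q_\iota\Big(G+x_{d-1}P\sum_{j=1}^mt_j\xi_j\Big)\Big),
$$

where the initial list is empty if $n=2$. Each $P\xi_j$ is a polynomial, so $H$ is a polynomial map. The numbers $m$ and $M$ and the bound on $G$ were fixed before the $Q_j$. We may therefore arrange that $\|H-H^1\|_{C^1(K)}\le\gamma/2$ always. Step 2 gives (i) and (ii).

Let $y$ satisfy (2.4), and write $a=y_{n-1}$ and $s=y_n$. Since $1/Q_\iota=V_\iota+\xi_\iota$, the last two equations of $H=y$ are equivalent on all of $\mathbb R^d$ to

$$
x_{d-1}P=a,\qquad(G-sV_\iota)+a\sum_jt'_j\xi_j=0,\qquad\text{where }t'_j=t_j-\frac sa\,\mathbf 1_{\{j=\iota\}}.
$$

As $P$ and the $\xi_j$ are deterministic, $F^H_y$ is a measurable function of $(G-sV_\iota,t')$. Conditionally on all variables except $t$, the laws of $t'$ and $t$ differ by at most $|s|/(2M|a|)\le\eta$. By (2.3), $F^H_y$ is $4\eta$-independent of $\theta$. This is (iii).

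Finally we show that $H\in\mathcal P$ almost surely. Replacing the coordinate $x_{d-1}$ by $a=x_{d-1}P$ is a diffeomorphism of $\mathbb R^d$. In the new coordinates, the critical set of $H$ is the zero set of

$$
\nabla_{u,z}\Big[Q_\iota\Big(G_0+N+a\sum_jt_j\xi_j\Big)\Big]\in\mathbb R^2.
$$

At each point this is a surjective affine function of $N$, because $Q_\iota>0$ and $\Pi_k$ contains the affine functions vanishing at that point. Condition on all variables except $N$. By parametric transversality [Guillemin and Pollack, 1974, Chapter 2, §3], zero is a regular value for almost every $N$. The critical set is then empty or a closed submanifold of codimension two. Its complement in the connected open set $\mathbb X$ is nonempty and connected. ∎

### 2.3. Optimality of Restriction

Against a blind observation, a rule cannot favour any set of phases. We write $|\Gamma|$ for the length of an arc $\Gamma\subset\mathbb T$.

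**Lemma 2.7 (Guessing the Phase).** *If $H$ is $\eta$-blind on some set, then for every fiber rule $R$ and arc $\Gamma$,*

$$
\mathbb E\,R_H(\psi\in\Gamma)\le|\Gamma|+3\eta+\zeta(w,\omega).
$$

*Proof.* Put $\phi_y(\theta,F)=R(\{x:\omega x_1+y_n/\varepsilon+\theta\in\Gamma\}\mid F)\in[0,1]$. Since $R(\cdot\mid F^H_y)$ is carried by $F^H_y$,

$$
R_H(\psi\in\Gamma)=\int\phi_y(\theta,F^H_y)\,H_\star\mu(\mathrm dy).
$$

Property (ii), applied to sets $\mathbb R^{d-n}\times B$, gives $\|H_\star\mu-\nu\|\le\eta+\zeta(w,\omega)$. We may replace $H_\star\mu$ by $\nu$ at this cost. By Fubini's theorem, $\int_{\mathbb T}\phi_y(\theta,F)\,\mathrm d\theta\le|\Gamma|$ for every $F$. Property (iii) therefore gives $\mathbb E\,\phi_y(\theta,F^H_y)\le|\Gamma|+\eta$ outside a set of $\nu$-measure at most $\eta$. Integrate over $y$. ∎

For $p\in(0,1)$ and $1<\kappa'<\kappa$, we use the arc $\Gamma=(0,p)$ and profiles

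$$
w\propto1+(\kappa'-1)\chi,\tag{2.5}
$$

where $\chi\colon\mathbb T\to[0,1]$ is smooth, is supported in $\Gamma$, and attains $1$. Thus $\max w=\kappa'\min w$, and $w=\min w$ outside $\Gamma$. By property (i),

$$
J_H\cdot w(\psi)=1+O(\eta)\quad\text{on }U,\tag{2.6}
$$

with a constant depending only on $w$ and the dimensions. In particular, a map that is $\eta$-blind on $\mathbb X$ lies in $\mathcal S_\kappa$ once $\eta$ is small. Put

$$
\beta(p)=\frac{\kappa p}{1-p+\kappa p}.
$$

**Proposition 2.8 (An Underweighted Event).** *Let $\kappa>1$. Let $\mathcal C$ be a class from Theorem 1.1, or let $n\ge2$ and $\mathcal C=\mathcal P$. For every fiber rule $R$, $p\in(0,1)$ and $\delta>0$, there are $h\in\mathcal C$ and a Borel set $A\subset\mathbb X$ with*

$$
R_h(A)\le p+\delta,\qquad\mu(A)\ge\beta(p)-\delta.
$$

*Proof.* In (2.5), take $\kappa'$ close to $\kappa$ and $\chi$ close to $\mathbf 1_\Gamma$ in $L^1$, so that $\int_\Gamma w\ge\beta(p)-\delta/3$. By Lemma 2.3, choose $\omega$ with $\zeta(w,\omega)$ and $\zeta(w\mathbf 1_\Gamma,\omega)$ at most $\delta/3$. For sufficiently small $\eta\le\delta/6$, Proposition 2.6 gives an $\eta$-blind map $H$ that lies in $\mathcal C$ almost surely.

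Property (ii), applied to $\{\alpha\in\Gamma\}$, shows that almost surely

$$
\mu(\psi\in\Gamma)\ge\int_\Gamma w-\zeta(w\mathbf 1_\Gamma,\omega)-\eta\ge\beta(p)-\delta .
$$

By Lemma 2.7, $R_H(\psi\in\Gamma)\le p+\delta$ with positive probability. Choose a realisation with all these properties, and let $A=\{\psi\in\Gamma\}$. ∎

*Proof of Theorem 1.1.* The function $\beta(p)-p$ is maximal at $p=1/(\sqrt\kappa+1)$, where it equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Proposition 2.8 and (2.1) give the lower bound.

Let $h\in\mathcal S_\kappa$. For $h_\star\mu$-almost every $y$, the first measure in (1.1) has a finite positive normalising constant. So does the second, since $J_h$ lies between two positive constants. The density of $\mu^h(\cdot\mid y)$ with respect to $R^\circ(\cdot\mid F^h_y)$ takes values in some interval $[a,\kappa a]$. A set of restricted probability $p$ therefore has conditional probability at most $\beta(p)$. Hence $\Delta(R^\circ,h)\le\max_p(\beta(p)-p)$. ∎

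*Proof of Theorem 1.2 for $n\ge2$.* Proposition 2.8 applies to $\mathcal P$ for every $\kappa$. Let $\kappa\to\infty$. ∎

**Remark 2.9 (Other Divergences).** Restriction remains optimal in Theorem 1.1 if total variation is replaced by any divergence $D_\varphi(\mu^h(\cdot\mid y)\,\|\,R(\cdot\mid F^h_y))$, where $\varphi\colon(0,\infty)\to\mathbb R$ is convex and $\varphi(1)=0$. The optimal value is $\sup_pD_\varphi(\mathrm{Ber}(\beta(p))\,\|\,\mathrm{Ber}(p))$. For the upper bound, replace $\varphi$ by its chord on $[a,\kappa a]$ and define $p$ by $a(1-p+\kappa p)=1$. For the lower bound, apply joint convexity and the data processing inequality to the event in Proposition 2.8.

## 3. Exact Conditioning for Scalar Polynomials

Let $n=1$. If some nonzero polynomial vanishes on $F$, let $q_F$ be a real one of least degree, and put

$$
R^{\rm alg}(\,\cdot\mid F)\propto\frac{\rho}{|\nabla q_F|}\,\mathcal H^{d-1}\big|_F .
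$$

This is the Gelfand–Leray measure of $q_F$, weighted by the prior. By Lemma A.1 it extends to a fiber rule. We need two classical facts.

- (F1) *Bertini–Krull theorem* [Schinzel, 2000, Section 3.3]. Suppose a nonconstant $q\in\mathbb C[x_1,\dots,x_d]$ is not of the form $\varphi\circ\tilde q$ for polynomials $\tilde q$ and $\varphi$, with $\varphi$ univariate of degree at least two. Then $q-c$ is irreducible for all but finitely many $c\in\mathbb C$.
- (F2) If an irreducible complex polynomial vanishes on a nonempty piece of a smooth real hypersurface, it divides every polynomial vanishing on that piece. Otherwise the common zeros would form a variety of dimension at most $d-2$, whose real points also have dimension at most $d-2$.

*Proof of Theorem 1.2 for $n=1$.* Let $h\in\mathcal P$, with regular set $O$. This set is open, connected and dense in $\mathbb X$. Write $h=\varphi\circ q$ with complex polynomials $\varphi$ and $q$, where $\varphi$ is univariate and $q$ has least possible degree. Then (F1) applies to $q$.

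We first arrange that $q$ is real. Since $q(O)$ is infinite, there is $x^0\in O$ with $q-q(x^0)$ irreducible. After an affine change of $q$, we may assume that $q(x^0)=0$ and that some coefficient of $q$ equals $1$. As $\nabla h(x^0)\ne0$, we have $\varphi'(0)\ne0$, so $\varphi$ is injective near $0$. Hence $q$ vanishes on the fiber of $h$ near $x^0$. So does the polynomial $\bar q$ with conjugated coefficients. By (F2), $q$ divides $\bar q$, and the normalisation forces $\bar q=q$. Then $\varphi$ is real too, since it is real on the nondegenerate interval $q(O)$.

By the chain rule, $\varphi'$ does not vanish on $q(O)$. So $\varphi$ is strictly monotone on the closure of this interval, which contains $q(\mathbb X)$. Consequently

$$
F^h_{\varphi(c)}=\{x\in\mathbb X:q(x)=c\}\qquad\text{for all }c\in q(\mathbb X).
$$

Discard the finitely many $c$ for which $q-c$ is reducible or $\varphi(c)$ is a critical value of $h$. The discarded fibers are $\mu$-null. Each remaining fiber $F$ is a nonempty smooth hypersurface, so (F2) shows that $q_F$ is a constant multiple of $q-c$. On $F$ we have $J_h=|\varphi'(c)|\,|\nabla q|$, which is a constant multiple of $|\nabla q_F|$. By (1.1), $R^{\rm alg}(\cdot\mid F^h_y)=\mu^h(\cdot\mid y)$ for $h_\star\mu$-almost every $y$. ∎

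**Example 3.1.** Da Costa et al. [2025, Example 2.1] condition a standard Gaussian on $h(x)=x_1^2+4x_2^2$, and exhibit a fiber on which restriction and disintegration have their modes on different axes. The regular set is $\mathbb R^2\setminus\{0\}$, so $h\in\mathcal P$. Thus $R^{\rm alg}$ removes this discrepancy using only the observed ellipse.

## 4. Modes from a Single Fiber

A point rule $\hat x$ defines the fiber rule that puts unit mass at $\hat x(F)$. Lemma 2.7 then says that $\hat x$ rarely finds the phases where the Jacobian is small.

*Proof of Theorem 1.3.* Choose $c>0$ with $\mu(\rho\ge c)\ge1-\delta/2$. By uniform continuity there is $r>0$ such that $\rho(\tilde x)\ge e^{-\delta/3}\rho(x)$ whenever $\rho(x)\ge c$ and $|\tilde x-x|\le r$.

Take a profile (2.5) with $p=\delta/4$ and $\log\kappa'\ge\log\kappa-\delta/3$. Take $\omega\ge2/r$ large and then $\eta$ small. Proposition 2.6 and Lemmas 2.3 and 2.7 give a realisation $h\in\mathcal C$ that satisfies property (i) on $\mathbb X$, and for which $\psi(\hat x(F^h_y))\in\Gamma$ has $h_\star\mu$-probability at most $\delta/2$. So, with probability at least $1-\delta$, the point $\hat x=\hat x(F^h_y)$ has phase outside $\Gamma$ and the fiber meets $\{\rho\ge c\}$.

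For such $y$, choose $x^0\in F^h_y$ with $\rho(x^0)\ge\max\{c,\rho(\hat x)\}$. The closed $r$-ball around $x^0$ lies in $\{\rho>0\}\subset\mathbb X$. By property (i), for small $\eta$ the vector field

$$
\big((1,0,\dots,0),\,-(\mathrm D_{x''}h)^{-1}\partial_1h\big)\in\mathbb R^{d-n}\times\mathbb R^n
$$

is well defined and has length at most $2$. Its flow preserves $h$ and increases $\psi$ at rate $\omega$. Starting from $x^0$, within time $1/\omega$ it reaches a point $x^1\in F^h_y$ of the ball with $w(\psi(x^1))=\max w$. By (2.6),

$$
I_h(\hat x)-I_h(x^1)\ge\log\kappa'-O(\eta)-\delta/3\ge\log\kappa-\delta
$$

for small $\eta$. ∎

The error can also be large in position.

**Proposition 4.1 (Distance to the Modes).** *Let $\mu$ be the standard Gaussian measure on $\mathbb X=\mathbb R^d$, let $0<\ell<\sqrt{2\log\kappa}$, and let $\delta>0$. For every point rule $\hat x$ there is $h\in\mathcal S_\kappa$ such that, with $h_\star\mu$-probability at least $1-\ell/\sqrt{2\log\kappa}-\delta$, the point $\hat x(F^h_y)$ is at distance at least $\ell$ from every weak mode of $\mu^h(\cdot\mid y)$.*

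*Proof.* Fix $a$ and $\kappa'<\kappa$ with $\ell<a<\sqrt{2\log\kappa'}$. Put $\omega=1/(2a)$ and take a profile (2.5). Under $\mu$, the variable $\omega x_1\bmod1$ is independent of $x''$ and has a bounded density. Hence $\zeta(w,\omega)=O(\|w-1\|_{L^1})=O(p)$, with a constant depending only on $a$ and $\kappa$.

Let $h$ be a realisation of the map $H^0$ from Step 1 of Proposition 2.6. Each fiber is a graph over all $x'\in\mathbb R^{d-n}$. Fix $Y>1$. For $|y|\le Y$, property (i) gives, uniformly on $F^h_y$,

$$
I_h(x)=\tfrac12|x'|^2-\log w(\psi(x))+C_y+O(\eta),
$$

where $C_y$ does not depend on $x$. Some point of the fiber has $x'=(u,0,\dots,0)$ with $|u|\le a$ and $w(\psi)=\max w$. Since $a^2/2<\log\kappa'$, for small $\eta$ this point has a smaller value of $I_h$ than every point of the fiber with phase outside $\Gamma$. So all weak modes have phase in $\Gamma$.

A point of the fiber within $\ell$ of a mode therefore has phase in the arc $[-\omega\ell,p+\omega\ell]$, of length at most $p+\ell/a$. By Lemma 2.7, for some realisation $h$ the estimate is that close to a mode with probability at most

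$$
\ell/a+O(p)+3\eta+\nu(|y|>Y-1).
$$

Take $a$ close to $\sqrt{2\log\kappa}$, then $p$ small, $Y$ large, and finally $\eta$ small. ∎

## 5. Discussion

Da Costa et al. [2025] recommend restriction when only one constraint set is meaningful. Theorem 1.1 supports restriction in a second situation: the set came from a smooth measurement, but all that is known about the measurement is a bound on the variation of its Jacobian. The same theorem shows that no measurable redefinition of restriction can reduce its worst-case conflict with total probability.

Algebraic information can help, but the benefit is fragile. On a bounded domain, almost every fiber of a scalar polynomial submersion determines its conditional measure. Allowing a denominator, or a second polynomial observation, restores the full error of the smooth case.

These are worst-case statements, and we do not claim that the optimal rule is unique. Our construction also gives no useful bound on the degrees involved. Finding the optimal defect as a function of the degree remains open.

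## References

O. Binette. A note on reverse Pinsker inequalities. *IEEE Transactions on Information Theory* 65, 2019.

L. Bungert and P. Wacker. The lion in the attic – A resolution of the Borel–Kolmogorov paradox. arXiv:2009.04778, version of 2022.

Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Gaussian measures conditioned on nonlinear observations: Consistency, MAP estimators, and simulation. arXiv:2405.13149, 2024.

T. Cinquin, M. Pförtner, V. Fortuin, P. Hennig and R. Bamler. FSP-Laplace: Function-space priors for the Laplace approximation in Bayesian deep learning. *Advances in Neural Information Processing Systems* 37, 2024.

S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

N. Da Costa, M. Pförtner and J. Cockayne. Constructive disintegration and conditional modes. arXiv:2508.00617, 2025.

Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina. *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society, 1998.

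P. Diaconis, S. Holmes and M. Shahshahani. Sampling from a manifold. *IMS Collections* 10, 2013.

K. Easwaran. *The Foundations of Conditional Probability*. PhD thesis, University of California, Berkeley, 2008.

V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

J. B. Kadane, M. J. Schervish and T. Seidenfeld. Statistical implications of finitely additive probability. In *Bayesian Inference and Decision Techniques*. Elsevier, 1986.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

E. H. Kingsley. Bernstein polynomials for functions of two variables of class $C^{(k)}$. *Proceedings of the American Mathematical Society* 2, 1951.

M. A. Proschan and B. Presnell. Expect the unexpected from conditional expectation. *The American Statistician* 52, 1998.

F. A. Saad. Bayes rule for conditioning probabilistic programs. arXiv:2610.10792, 2026.

A. Schinzel. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.

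R. Trésor and M. Lukashchuk. A resolution of the Borel–Kolmogorov paradox via the maximum entropy principle. arXiv:2509.24735, 2025.

F. Tronarp, H. Kersting, S. Särkkä and P. Hennig. Probabilistic solutions to ordinary differential equations as nonlinear Bayesian filtering: a new perspective. *Statistics and Computing* 29, 2019.

## Appendix A. Measurability

**Lemma A.1.**

- (i) *The map $(h,y)\mapsto F^h_y$ is Borel on $C(\mathbb X,\mathbb R^n)\times\mathbb R^n$.*
- (ii) *Let $\phi\colon\mathcal F\times\mathbb X\to[0,\infty]$ be measurable. There is a fiber rule equal to the normalisation of $\phi(F,\cdot)\,\mathcal H^{d-n}|_F$ whenever this measure has finite positive mass and $\mathcal H^{d-n}|_F$ is locally finite.*
- (iii) *The polynomial $q_F$ of Section 3 exists on a measurable subset of $\mathcal F$ and can be chosen measurably.*

*Proof.* (i) For nonempty compact $K$, the fiber meets $K$ exactly when $\min_K|h-y|=0$. This is a closed condition.

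(ii) For compact $K$, the Hausdorff measure of $F\cap K$ can be computed from finite covers by finite unions of rational open balls. There are countably many such covers. An open set $O$ covers $F\cap K$ exactly when $F$ misses the compact set $K\setminus O$. Hence $F\mapsto\mathcal H^{d-n}(F\cap K)$ is measurable. By a compact exhaustion and the monotone class theorem, $F\mapsto\mathcal H^{d-n}|_F$ is a kernel on the measurable set where it is locally finite. Weighting and normalising preserve measurability.

The Kuratowski–Ryll-Nardzewski theorem [Kechris, 1995, Theorem 12.13] gives measurable points $a_1(F),a_2(F),\dots\in F$ that are dense in each nonempty $F$. On all remaining sets, let the rule put unit mass at $a_1(F)$.

(iii) The polynomials of degree at most $k$ vanishing on a nonempty $F$ form the kernel of the quadratic form

$$
q\mapsto\sum_i2^{-i}\,\frac{q(a_i(F))^2}{(1+|a_i(F)|)^{2k}} .
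$$

Its matrix in the monomial basis is measurable in $F$, and so is the orthogonal projection onto its kernel. Take the least $k$ for which this projection is nonzero, and let $q_F$ be the first nonzero projection of a monomial. ∎
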